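\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hH}{\hat{H}}
\newcommand{\oL}{\overline{L}}
\newcommand{\uL}{\underline{L}}
\newcommand{\oeps}{\overline{\epsilon}}
\newcommand{\ueps}{\underline{\epsilon}}
\newcommand{\oLam}{\overline{\Lambda}}
\newcommand{\uLam}{\underline{\Lambda}}

\begin{document}

\title{Nonlinear Source Coding on Countable Alphabets: An Entropy-or-Infinity Dichotomy and the Limiting Error Probability of Tail-Regular Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal fixed-length coding rate of every source that is IID under a sublinear expectation and is described by a family of distributions on a countable alphabet. Let $\hH$ be the supremum of the entropy over the convex hull of the family. Under the maximum error probability criterion, the optimal rate is $\hH$ if one letter can be encoded with $M$ indices and error $o(1/\log M)$. Otherwise no finite rate makes the error tend to zero. In the second case, if $\hH$ is finite, the rate needed for error $\epsilon$ is asymptotic to a single-letter constant divided by $\epsilon$ as $\epsilon\to0$. For $0<\hH<\infty$, we place the asymptotic error at every rate above $\hH$ between two explicit expressions, which coincide under a tail-regularity condition. This gives the exact limiting error for relative entropy balls around power laws and for logarithmic moment constraints. Under the minimum error probability criterion, we find the optimal rate and prove an exponential strong converse for every family. These results replace the two achievability bounds in the nonlinear source coding theorem of Lang, Yang, Zhang and Ma by exact thresholds, without its boundedness, moment and compactness hypotheses.
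\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Motivation}
Lang, Yang, Zhang and Ma \cite{LYZM,LYZM2} model a source with uncertain distribution as an IID sequence under a sublinear expectation, in the sense of Peng \cite{Peng}. One letter is described by a family $\{p_\theta\}_{\theta\in\Theta}$ of distributions, and each event has an upper probability $V$ and a lower probability $v$. A code therefore has a maximum and a minimum error probability.

Their nonlinear source coding theorem \cite[Section IV-B]{LYZM} gives two sufficient conditions for a discrete source. The minimum error can be made small at rates above $\inf_\theta\sum_xp_\theta(x)\log\frac1{V(x)}$, and the maximum error at rates above the nonlinear entropy $\sup_\theta H(p_\theta)$. Both statements concern some large blocklength rather than all large blocklengths, and neither comes with a converse. The proof of the second counts types, so it needs a finite alphabet.

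Besides a moment condition and a compactness condition, the theorem assumes that $\sum_{x^n}V(x^n)$ grows subexponentially. Independence gives
\begin{equation*}
\sum_{x^n}V(x^n)=\Big(\sum_x\sup_{\theta}p_\theta(x)\Big)^n,
\end{equation*}
so this assumption holds only if all the $p_\theta$ are equal. We ask what the coding theorem is for an arbitrary family on an arbitrary discrete alphabet.

Shannon's theorem passes from finite to countable alphabets unchanged. Its nonlinear version does not. For example, allow all distributions within a small relative entropy of a Zipf law. The nonlinear entropy is then finite, and yet we show that the maximum error stays bounded away from zero at every finite rate.

\subsection{Related Work in Information Theory}
Under Peng's independence, the distribution of each letter may be selected after the earlier letters have been seen. On a finite alphabet this is Berger's source coding game \cite{Berger,PCS}. Its rate is governed by the worst distribution in the convex hull of the family, as for an arbitrarily varying source whose states are fixed in advance \cite{CK}. The finite-alphabet threshold for the maximum error is thus classical. Our new results concern infinite alphabets.

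Work on families over countable alphabets has mostly studied expected codeword length; see \cite{BGG,HS}. The closest of these results is due to Hosseini and Santhanam \cite{HS}, who characterize vanishing per-letter redundancy for a class of memoryless sources by a single-letter tail redundancy. Their examples put probability about $1/n$ on exponentially many symbols, a device that we also use. Entropy can escape to infinity in this way under moment constraints \cite{HT} and on relative entropy balls \cite{Shirokov}. Expected-length coding for such balls is treated in \cite{BRC} and the references there. The quantity studied here is instead the error probability at a fixed rate, with distributions selected adaptively.

On the probabilistic side, Li and Zong \cite{LZ} proved that the Kolmogorov--Feller condition $nV(|X_1|\ge n)\to0$, together with convergence of the truncated means, is necessary and sufficient for Peng's weak law of large numbers. They also showed that a finite upper mean is not enough. Our dichotomy is a coding counterpart of their theorem, and it uses the same truncation argument once the coding problem has been reduced to a sum. We go on to evaluate the limiting probability when the law of large numbers fails. The reduction combines information-spectrum bounds \cite{Han} with the minimax theorem. The evaluation uses bold play and the method of verifying a candidate value function, both of which come from Dubins and Savage \cite{DS}.

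\subsection{Novel Contributions}
Let $\hH$ be the nonlinear entropy of the convex hull of the family, and let $\epsilon_n(R)$ be the optimal maximum error at blocklength $n$ and rate $R$. Our results for IID sources on countable alphabets are the following.
\begin{enumerate}
\item We prove a dichotomy governed by the single-letter constant $\oL=\limsup_{s\to\infty}s\,\epsilon_1(s)$. The optimal rate for vanishing maximum error is $\hH$ if $\oL=0$ and is infinite otherwise. If $\hH<\infty$, then $R\limsup_n\epsilon_n(R)\to\oL$ as $R\to\infty$ (Theorem \ref{thm:dich}).

\item For tail-regular sources with $0<\hH<\infty$, we prove that
\begin{equation*}
\lim_{n\to\infty}\epsilon_n(R)=1-\exp\left(-\int_R^\infty\frac{dr}{(r-\hH)\,\Lambda^{-1}(r)}\right),\qquad R>\hH,
\end{equation*}
where $\Lambda$ is a single-letter entropy that gives extra weight to very unlikely symbols. Without tail-regularity we obtain upper and lower bounds of the same form (Theorem \ref{thm:curve}).

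\item We determine the optimal rate under the minimum error probability criterion for every family, with an exponential strong converse (Theorem \ref{thm:min}).

\item We compute $\oL$ for relative entropy balls, and $\Lambda$ for balls around power laws and for logarithmic moment constraints (Theorems \ref{thm:ball} and \ref{thm:power}). In one of these examples, Peng's independence gives a strictly larger limiting error than the compound and the non-adaptive arbitrarily varying source with the same family.
\end{enumerate}

\subsection{Organization}
Section \ref{sec2} describes the source model and Section \ref{sec3} defines the single-letter quantities. Section \ref{sec4} states the coding theorems, Section \ref{sec5} applies them, and Section \ref{sec6} concludes. Appendix \ref{appA} explains the error formula informally. Appendices \ref{appB}--\ref{appF} contain the proofs.

\section{Basic Notions for Sources under Sublinear Expectation}\label{sec2}
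Logarithms are natural, and $\cX$ is a finite or countably infinite alphabet. A sublinear expectation $\mathbb{E}$ is a monotone, constant-preserving, subadditive and positively homogeneous functional \cite{Peng}. Its upper and lower probabilities are $V(B)=\mathbb{E}[I_B]$ and $v(B)=1-V(B^c)$.

\begin{definition}
Let $\{p_\theta\}_{\theta\in\Theta}$ be a nonempty family of distributions on $\cX$. A sequence $X_1,X_2,\ldots$ is a \textit{discrete IID source} with this family if, for every $t$ and all bounded functions $\phi$ and $\psi$,
\begin{equation}\label{eq:iid}
\mathbb{E}[\phi(X_t)]=\sup_{\theta}\sum_xp_\theta(x)\phi(x),\qquad
\mathbb{E}[\psi(X^{t})]=\mathbb{E}\big[\mathbb{E}[\psi(x^{t-1},X_t)]_{x^{t-1}=X^{t-1}}\big].
\end{equation}
\end{definition}

Let $\cP$ be the closed convex hull of the family in $\ell^1(\cX)$. Replacing the family by $\cP$ does not change \eqref{eq:iid}. A \textit{strategy} $\sigma$ assigns to each history $x^{t-1}$ a distribution $\sigma(\cdot|x^{t-1})\in\cP$. It defines the law $P_\sigma(x^n)=\prod_{t\le n}\sigma(x_t|x^{t-1})$, with expectation $E_\sigma$. The following representation is standard; compare \cite[Section 4]{LZ}.

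\begin{lemma}\label{lem:rep}
For $B\subset\cX^n$,
\begin{equation*}
V(X^n\in B)=\sup_\sigma P_\sigma(B),\qquad v(X^n\in B)=\inf_\sigma P_\sigma(B).
\end{equation*}
These values do not change if strategies are required to take values in $\{p_\theta\}$. The laws on $\cX^n$ of all $\cP$-valued strategies form a convex set.
\end{lemma}

\textit{Proof}: See Appendix \ref{appB}. $\hfill\blacksquare$

\section{Tail Measures for Uncertain-Distribution Sources}\label{sec3}
The error event of a fixed-length code is determined by the set $A\subset\cX^n$ of correctly decoded sequences. With $M$ indices we have $|A|\le M$, and any $M$ sequences can be decoded correctly.

\begin{definition}
For $R>0$, the optimal \textit{maximum} and \textit{minimum error probabilities} are
\begin{equation*}
\epsilon_n(R):=\inf_{|A|\le e^{nR}}V(X^n\notin A),\qquad
\epsilon_n^{\min}(R):=\inf_{|A|\le e^{nR}}v(X^n\notin A).
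\end{equation*}
We write $\oeps(R):=\limsup_n\epsilon_n(R)$ and $\ueps(R):=\liminf_n\epsilon_n(R)$.
\end{definition}

For a distribution $p$, let $\imath_p(x)=\log\frac1{p(x)}$, so that $H(p)=E_p[\imath_p]$. We write $E_p[Y;B]$ for $E_p[YI_B]$.

\begin{definition}
The \textit{upper} and \textit{lower entropies} of the source are
\begin{equation*}
\hH:=\sup_{p\in\cP}H(p),\qquad H_*:=\lim_{K\to\infty}\inf_{\theta}E_{p_\theta}[\min(\imath_{p_\theta},K)].
\end{equation*}
Its \textit{tail constants} are
\begin{equation*}
\oL:=\limsup_{s\to\infty}s\,\epsilon_1(s),\qquad\uL:=\liminf_{s\to\infty}s\,\epsilon_1(s).
\end{equation*}
All four take values in $[0,\infty]$.
\end{definition}

\begin{remark}
Entropy is lower semicontinuous, so taking the closure does not affect $\hH$. For a convex family, $\hH$ is therefore the nonlinear entropy of \cite{LYZM}. The convex hull itself is needed. The family of the two point masses on $\{0,1\}$ has $\sup_\theta H(p_\theta)=0$, but it gives upper probability one to every binary sequence.
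\end{remark}

The tail constants will decide whether the error can vanish. To find its value, we also need to know how much ordinary entropy a distribution gives up when it places mass far out in the tail.

\begin{definition}\label{def:profile}
Suppose that $\hH<\infty$. For $\beta\ge1$ and $K,s>0$, let
\begin{align*}
\Lambda_K(\beta)&:=\sup_{p\in\cP}\big\{E_p[\imath_p;\imath_p\le K]+\beta E_p[\imath_p;\imath_p>K]\big\},\\
\Lambda_{K,s}(\beta)&:=\sup_{p\in\cP}\big\{E_p[\imath_p;\imath_p\le K]+\beta s\,p(\imath_p>s)\big\}.
\end{align*}
The first is nonincreasing in $K$ and the second is nondecreasing in $K$. The \textit{upper} and \textit{lower tail profiles} are
\begin{equation*}
\oLam(\beta):=\lim_{K\to\infty}\Lambda_K(\beta),\qquad
\uLam(\beta):=\lim_{K\to\infty}\liminf_{s\to\infty}\Lambda_{K,s}(\beta).
\end{equation*}
The source is \textit{tail-regular} if $\uLam=\oLam$.
\end{definition}

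Informally, tail-regularity says that the entropy which escapes to infinity can be concentrated at any prescribed large level $s$. We verify it for two classes in Section \ref{sec5}.

\section{Main Results on Nonlinear Source Coding}\label{sec4}

\subsection{Properties of the Tail Measures}
Under a strategy $\sigma$, put
\begin{equation*}
Y_t:=\log\frac1{\sigma(X_t|X^{t-1})}\ge0,\qquad S_n:=\sum_{t=1}^nY_t=\log\frac1{P_\sigma(X^n)}.
\end{equation*}
Let $G_n(s):=\sup_\sigma P_\sigma(S_n>s)$ and $\tau(s):=G_1(s)=\sup_{p\in\cP}p(\imath_p>s)$. The next lemma replaces the optimization over codes by the control problem that defines $G_n$.

\begin{lemma}\label{lem:red}
For every $n$ and all $0<r<R<r'$,
\begin{equation}\label{eq:red}
G_n(nr')-e^{-n(r'-R)}\le\epsilon_n(R)\le\frac{G_n(nr)}{1-e^{-n(R-r)}}.
\end{equation}
Moreover, for every $z>0$,
\begin{equation}\label{eq:tau}
\limsup_{n\to\infty}n\tau(zn)=\oL/z,\qquad\liminf_{n\to\infty}n\tau(zn)=\uL/z.
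\end{equation}
\end{lemma}

\begin{lemma}\label{lem:prof}
Suppose that $\hH<\infty$. The four functions in Definition \ref{def:profile} are nondecreasing and $\hH$-Lipschitz in $\beta$. The functions $\Lambda_K$ and $\oLam$ are convex, and $\Lambda_K(1)=\oLam(1)=\uLam(1)=\hH$. Furthermore,
\begin{equation*}
\uLam\le\oLam,\qquad\beta\uL\le\uLam(\beta)\le\hH+\beta\uL,\qquad\beta\oL\le\oLam(\beta).
\end{equation*}
In particular $\oL\le\hH$, and a tail-regular source has $\uL=\oL=\lim_{\beta\to\infty}\oLam(\beta)/\beta$.
\end{lemma}

\textit{Proofs}: See Appendix \ref{appB}. $\hfill\blacksquare$

\subsection{Source Coding under the Maximum Error Probability Criterion}

\begin{theorem}\label{thm:dich}
Every discrete IID source has the following properties.
\begin{enumerate}
\item If $0<R<\hH$, then $\epsilon_n(R)\to1$.
\item For every $R>0$, we have $\oeps(R)\ge1-e^{-\oL/R}$ and $\ueps(R)\ge1-e^{-\uL/R}$.
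\item Let $R>\hH$. If $\oL=0$, then $\oeps(R)=0$. If $\uL=0$, then $\ueps(R)=0$.
\item If $\hH<\infty$, then $R\,\oeps(R)\to\oL$ and $R\,\ueps(R)\to\uL$ as $R\to\infty$.
\end{enumerate}
Consequently,
\begin{equation*}
\inf\{R>0:\epsilon_n(R)\to0\}=\begin{cases}\hH,&\oL=0,\\ \infty,&\oL>0.\end{cases}
\end{equation*}
\end{theorem}

\textit{Proof}: See Appendix \ref{appC}. $\hfill\blacksquare$

\begin{remark}
Let $\hH<\infty$. Achievability of the rates above $\hH$ along a sequence of blocklengths, which is the notion used in \cite{LYZM}, holds exactly when $\uL=0$. Achievability at all large blocklengths holds exactly when $\oL=0$. Section \ref{sec5.1} shows that these conditions differ. The least rate with $\oeps(R)\le\epsilon$ is $\hH$ for every $\epsilon\in(0,1)$ if $\oL=0$. If $\oL>0$, it is asymptotic to $\oL/\epsilon$ as $\epsilon\to0$.
\end{remark}

\subsection{The Limiting Maximum Error Probability}
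For a continuous nondecreasing function $\Lambda$ on $[1,\infty)$ with $\Lambda(1)=\hH$, define
\begin{equation}\label{eq:U}
\begin{split}
b_\Lambda(w)&:=\inf\{\beta\ge1:\Lambda(\beta)\ge\hH+w\},\qquad w>0,\\
U_\Lambda(R)&:=1-\exp\left(-\int_{R-\hH}^\infty\frac{dw}{w\,b_\Lambda(w)}\right),\qquad R>\hH,
\end{split}
\end{equation}
with $\inf\emptyset=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:curve}
For every discrete IID source with $0<\hH<\infty$ and every $R>\hH$,
\begin{equation}\label{eq:chain}
\frac{\uL}{R}\le U_{\uLam}(R)\le\ueps(R)\le\oeps(R)\le U_{\oLam}(R)\le\frac{\hH}{R}.
\end{equation}
In particular, if the source is tail-regular with profile $\Lambda$, then $\epsilon_n(R)\to U_\Lambda(R)$.
\end{theorem}

\textit{Proof}: See Appendix \ref{appD}. $\hfill\blacksquare$

\begin{remark}
For a tail-regular source with $\oL>0$, the function $U_\Lambda$ decreases continuously and strictly from $1$ to $0$ on $(\hH,\infty)$. The optimal rate for a prescribed error $\epsilon\in(0,1)$ is thus the unique root of $U_\Lambda(R)=\epsilon$, and it exceeds $\hH$ for every such $\epsilon$. Some regularity is needed for a limit formula: if $\uL<\oL$, then $\epsilon_n(R)$ does not converge when $R$ is large, by statement 4) of Theorem \ref{thm:dich}.
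\end{remark}

\subsection{Source Coding under the Minimum Error Probability Criterion}
No tail condition is needed under this criterion.

\begin{theorem}\label{thm:min}
For every discrete IID source, $\epsilon_n^{\min}(R)\to0$ if $R>H_*$, and $\epsilon_n^{\min}(R)\to1$ exponentially fast if $0<R<H_*$. If the alphabet is finite or the family is compact in $\ell^1$, then $H_*=\inf_\theta H(p_\theta)$.
\end{theorem}

\textit{Proof}: See Appendix \ref{appE}. $\hfill\blacksquare$

\begin{remark}
The minimum-error threshold of \cite{LYZM} is not achievable in general once its boundedness hypothesis is dropped. For the binary family $p(0)\in[\frac13,\frac12]$, that threshold is $\frac13\log2+\frac23\log\frac32$, whereas $H_*=\frac13\log3+\frac23\log\frac32$.
\end{remark}

\section{Application Examples}\label{sec5}

\subsection{Relative Entropy Balls}\label{sec5.1}
Let $q$ be a nominal distribution with infinite support, and let $Q(M)$ be its mass outside its $M$ most likely symbols.

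\begin{theorem}\label{thm:ball}
For the family $\{p:D(p\|q)\le\rho\}$ with $\rho>0$,
\begin{equation*}
\oL=\rho\limsup_{M\to\infty}\frac{\log M}{\log(1/Q(M))},\qquad
\uL=\rho\liminf_{M\to\infty}\frac{\log M}{\log(1/Q(M))}.
\end{equation*}
If $\oL<\infty$, then $\hH<\infty$. Hence $\epsilon_n(R)\to0$ for some finite $R$ if and only if $Q(M)$ decays faster than every power of $M$.
\end{theorem}

\textit{Proof}: See Appendix \ref{appF}. $\hfill\blacksquare$

The criterion does not depend on the radius. It holds for geometric and Poisson laws and fails for Zipf laws.

For an intermediate case, divide the alphabet into blocks of sizes $N_k=2^{k!}$. Let $q$ be uniform on each block, and give block $k$ total mass proportional to $1/N_k$. Then $Q(M)=O(1/M)$. The ratio in Theorem \ref{thm:ball} tends to $0$ along the ends of the blocks and to $1$ along their midpoints, so $\uL=0$ and $\oL=\rho$. Every rate above $\hH<\infty$ is achievable along a sequence of blocklengths, but no finite rate is achievable at all large blocklengths.

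\subsection{Power Laws and Logarithmic Moment Constraints}
Let $\cX=\{1,2,\ldots\}$ and $\kappa>0$. We consider families $\{p:\Psi(p)\le\rho\}$, where
\begin{equation*}
\Psi(p)=\sum_xp(x)\big[c(x)+\chi\log p(x)\big],\qquad c\ge0,\qquad\lim_{x\to\infty}\frac{c(x)}{\log x}=\kappa+\chi,
\end{equation*}
in the following two cases.
\begin{enumerate}
\item[(a)] $\chi=1$ and $c=\log(1/q)$ for a distribution $q$. Then $q(x)=x^{-1-\kappa+o(1)}$ and $\Psi(p)=D(p\|q)$. Put $\Psi_0=0$.
\item[(b)] $\chi=0$. Then $\Psi(p)=E_p[c]$. Put $\Psi_0=\min_xc(x)$.
\end{enumerate}

\begin{theorem}\label{thm:power}
In either case, let $\rho>\Psi_0$ and
\begin{equation*}
f(\lambda):=\lambda\rho+(1+\chi\lambda)\log\sum_x\exp\Big(-\frac{\lambda c(x)}{1+\chi\lambda}\Big).
\end{equation*}
The source has $0<\hH<\infty$ and is tail-regular, with
\begin{equation*}
\Lambda(\beta)=\min_{\lambda\ge\beta/\kappa}f(\lambda),\qquad\hH=\Lambda(1),\qquad\uL=\oL=\frac{\rho-\Psi_0}{\kappa}.
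\end{equation*}
For $R>\hH$, let $\lambda_R$ be the largest root of $f(\lambda)=R$. Then
\begin{equation}\label{eq:explicit}
\lim_{n\to\infty}\epsilon_n(R)=1-\exp\left(-\frac1\kappa\int_{\lambda_R}^\infty\frac{f'(\lambda)}{\lambda\,(f(\lambda)-\hH)}\,d\lambda\right).
\end{equation}
\end{theorem}

\textit{Proof}: See Appendix \ref{appF}. $\hfill\blacksquare$

In case (a), $f(\lambda)-\lambda\rho$ is the R\'enyi entropy of $q$ of order $\lambda/(1+\lambda)$.

\subsection{Distinction Between Uncertain-Distribution Sources and Classes of Sources}
A compound source, or an arbitrarily varying source with states fixed in advance, allows only product laws. On an infinite alphabet this restriction can change the limiting error.

Take case (b) with $\rho=10$ and $c=\log(1/q)$, where
\begin{equation*}
q(x)=\frac1{\log_2(x+1)}-\frac1{\log_2(x+2)}.
\end{equation*}
Here $q$ is a distribution, $\kappa=1$ and $c(1)<1$. Thus $\uL>9$, and $\hH\le10$ because $H(p)\le E_p[c]$. Theorems \ref{thm:curve} and \ref{thm:power} give
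\begin{equation*}
\lim_{n\to\infty}\epsilon_n(20)>\frac9{20}.
\end{equation*}

Now let $A=\{x^n:\sum_tc(x_t)\le20n\}$. Each element has $q^n$-probability at least $e^{-20n}$, so $|A|\le e^{20n}$. We use the two-variable case of Samuels' inequality \cite{Samuels}: independent nonnegative variables $\xi,\xi'$ with means at most $a<\frac12$ satisfy
\begin{equation*}
\Pr(\xi+\xi'\ge1)\le\max\Big\{1-(1-a)^2,\ \frac a{1-a}\Big\}.
\end{equation*}
Under any product of members of the family, apply it to the sums of $c(X_t)/(20n)$ over the two halves of the block, with $a=\lceil n/2\rceil/(2n)\to\frac14$. The error of $A$ is at most $\frac7{16}+o(1)$, uniformly over these products. Since $\frac7{16}<\frac9{20}$, the source that is IID in Peng's sense is strictly harder to compress than either classical model.

\section{Conclusion}\label{sec6}
We have found the optimal rate for vanishing error of every discrete IID source under both criteria. For the maximum error the rate is either $\hH$ or infinite, and the error in encoding a single letter decides which. For tail-regular sources with $0<\hH<\infty$ we have also found the limiting error at every rate above $\hH$. For the other sources with $\hH<\infty$ and $\oL>0$, we have two-sided bounds and the exact behavior at large rates. The full functions $\oeps$ and $\ueps$ remain to be determined in that case.

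\appendices

\section{Where the Error Formula Comes From: An Intuitive Explanation}\label{appA}
This appendix is informal and is not used in the proofs. By Lemma \ref{lem:red}, an adversary causes an error by driving $S_n$ above $nR$. Ordinary play earns almost $\hH$ per letter, which is too little when $R>\hH$. Suppose that $m$ letters remain and that ordinary play would end $mw$ short of the target.

The adversary can accept a smaller ordinary income $h$ in exchange for a probability $\ell/(mw)$ of one symbol so unlikely that it covers the whole shortfall. This is bold play. Let $W(w)$ be the probability that the adversary fails. Its expected change in one step is about
\begin{equation*}
\frac1m\Big[W'(w)(w+\hH-h)-\ell\,\frac{W(w)}w\Big].
\end{equation*}
Under optimal play this is zero. With $\beta=W(w)/(wW'(w))$, the condition reads $\max(h+\beta\ell)=\hH+w$, that is, $\Lambda(\beta)=\hH+w$. Solving for $W$ gives \eqref{eq:U}. The solution is concave, which is why smaller bets do not help.

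\section{Proofs of Lemmas \ref{lem:rep}--\ref{lem:prof}}\label{appB}

\noindent\textbf{Proof of Lemma \ref{lem:rep}:}

Put $\phi_n=I_B$ and $\phi_{t-1}(x^{t-1})=\sup_\theta\sum_xp_\theta(x)\phi_t(x^{t-1},x)$. By \eqref{eq:iid}, $\phi_0=V(X^n\in B)$. Each supremum is unchanged if it is taken over $\cP$. Hence $\phi_t(X^t)$ is a supermartingale under every strategy, and $P_\sigma(B)\le\phi_0$. Choosing at each history a $p_\theta$ within $\gamma/n$ of the supremum gives $P_\sigma(B)\ge\phi_0-\gamma$. The formula for $v$ follows by taking complements.

At a history of positive probability, the next-letter distribution of a mixture of $P_\sigma$ and $P_{\sigma'}$ is a convex combination of those of $\sigma$ and $\sigma'$. It lies in $\cP$, so the mixture is the law of a strategy. $\hfill\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:red}:}

If $|A|\le e^{nR}$, then every strategy satisfies
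\begin{equation}\label{eq:spectrum}
P_\sigma(A)\le P_\sigma(S_n\le nr')+e^{-n(r'-R)}.
\end{equation}
This gives the lower bound in \eqref{eq:red}.

For the upper bound we use the minimax theorem \cite{Sion}: infimum and supremum may be exchanged for a function that is affine and continuous in each variable on a product of two convex sets, one of which is compact. The set
\begin{equation*}
\Phi=\Big\{\phi\in[0,1]^{\cX^n}:\sum_{x^n}\phi(x^n)\le e^{nr}\Big\}
\end{equation*}
is convex and compact in the product topology. The laws $P_\sigma$ form a convex subset of $\ell^1(\cX^n)$. The function $E_\sigma[1-\phi]$ is affine and continuous in $P_\sigma$, and also in $\phi$ by dominated convergence.

For each $\sigma$, the indicator of $\{x^n:P_\sigma(x^n)\ge e^{-nr}\}$ belongs to $\Phi$ and gives the value $P_\sigma(S_n>nr)$. By the minimax theorem and compactness, a single $\phi\in\Phi$ satisfies $E_\sigma[1-\phi]\le G_n(nr)$ for all $\sigma$. The set $A=\{\phi\ge e^{-n(R-r)}\}$ has at most $e^{nR}$ elements, and $1-\phi\ge1-e^{-n(R-r)}$ outside it. This proves \eqref{eq:red}.

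Taking $n=1$ gives, for large $s$,
\begin{equation*}
\tau(s+2\log s)-s^{-2}\le\epsilon_1(s)\le\frac{\tau(s-2\log s)}{1-s^{-2}}.
\end{equation*}
The maps $s\mapsto s\pm2\log s$ are continuous and asymptotic to $s$. Therefore
\begin{equation}\label{eq:stau}
\limsup_{s\to\infty}s\tau(s)=\oL,\qquad\liminf_{s\to\infty}s\tau(s)=\uL.
\end{equation}
For $zn\le s\le z(n+1)$, monotonicity gives $zn\,\tau(z(n+1))\le s\tau(s)\le z(n+1)\tau(zn)$. This proves \eqref{eq:tau}. $\hfill\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:prof}:}

Both $\Lambda_K$ and $\Lambda_{K,s}$ are suprema of affine functions with slopes in $[0,\hH]$. This gives the monotonicity, Lipschitz and convexity statements. For $s\ge K$ we have $\Lambda_{K,s}\le\Lambda_s$, so $\uLam\le\oLam$. Clearly $\Lambda_K(1)=\hH$, and
\begin{equation*}
\uLam(1)\ge\sup_K\sup_{p\in\cP}E_p[\imath_p;\imath_p\le K]=\hH.
\end{equation*}
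The remaining inequalities follow from \eqref{eq:stau}, since $\beta s\tau(s)\le\Lambda_{K,s}(\beta)\le\hH+\beta s\tau(s)$ and $\beta s\tau(s)\le\Lambda_K(\beta)$ for $s\ge K$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:dich}}\label{appC}
For statement 1), choose $p\in\cP$ and $r$ with $R<r<H(p)\le\infty$. Under the constant strategy $p$, the law of large numbers gives $P_\sigma(S_n>nr)\to1$. Now apply \eqref{eq:red}.

For statement 2), let $r>R$. The $Y_t$ are nonnegative, so $S_n>nr$ as soon as one of them exceeds $nr$. Optimizing over constant strategies gives
\begin{equation*}
G_n(nr)\ge1-(1-\tau(nr))^n\ge1-e^{-n\tau(nr)}.
\end{equation*}
Apply \eqref{eq:red} and \eqref{eq:tau}, and let $r\downarrow R$.

For the remaining statements, $\hH<\infty$. Fix $a,u>0$ and a strategy. Given the past, $Y_tI_{\{Y_t\le an\}}$ has mean at most $\hH$ and second moment at most $an\hH$. Chebyshev's inequality for the martingale obtained by subtracting the conditional means gives
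\begin{equation}\label{eq:small}
P_\sigma\Big(\sum_{t\le n}Y_tI_{\{Y_t\le an\}}>n(\hH+u)\Big)\le\frac{a\hH}{u^2}.
\end{equation}
By the union bound, $G_n(n(\hH+u))\le n\tau(an)+a\hH/u^2$. Take $u<R-\hH$ and use Lemma \ref{lem:red} to get
\begin{equation*}
\oeps(R)\le\frac{\oL}a+\frac{a\hH}{u^2},\qquad\ueps(R)\le\frac{\uL}a+\frac{a\hH}{u^2}.
\end{equation*}
If the relevant tail constant is zero, letting $a\downarrow0$ proves statement 3).

For statement 4), fix also $z>0$. If $S_n>n(\hH+u+z)$, then the event in \eqref{eq:small} occurs, or some $Y_t$ exceeds $zn$, or at least two of the $Y_t$ exceed $an$. By successive conditioning and Markov's inequality, the last event has probability at most $\binom n2\tau(an)^2\le\hH^2/(2a^2)$. Thus
\begin{equation*}
G_n(n(\hH+u+z))\le n\tau(zn)+\frac{\hH^2}{2a^2}+\frac{a\hH}{u^2}.
\end{equation*}
For large $R$, choose $a=R^{2/3}$, $u=R^{9/10}$ and $z=R-\hH-2u$. Then $\hH+u+z<R$ and $z/R\to1$, and the last two terms are $O(R^{-17/15})$. Lemma \ref{lem:red} gives $R\,\oeps(R)\le\oL+o(1)$ and $R\,\ueps(R)\le\uL+o(1)$. Statement 2) supplies the matching lower bounds. $\hfill\blacksquare$

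\section{Proof of Theorem \ref{thm:curve}}\label{appD}

\noindent\textbf{Step 1: The candidate value function.}

Let $\Lambda$ be one of $\Lambda_K$, $\oLam$, $\uLam$, and suppose that it is unbounded. Then $b=b_\Lambda$ is finite and nondecreasing. By Lemma \ref{lem:prof},
\begin{equation}\label{eq:b}
\Lambda(b(w))=\hH+w,\qquad b(w)\ge1+w/\hH.
\end{equation}
Set $W(w)=0$ for $w\le0$, and for $w>0$ set
\begin{equation*}
W(w)=\exp\Big(-\int_w^\infty\frac{dy}{y\,b(y)}\Big),\qquad\dot W(w)=\frac{W(w)}{w\,b(w)}.
\end{equation*}
Thus $U_\Lambda(R)=1-W(R-\hH)$. The integral converges at infinity by \eqref{eq:b}, and it diverges at zero because $b$ is bounded there. Hence $W$ is continuous and nondecreasing on $\mathbb{R}$, and $W(\infty)=1$.

On $(0,\infty)$, $W$ is locally absolutely continuous with derivative $\dot W$ almost everywhere. Since $b\ge1$, the ratio $W(w)/w$ is nonincreasing. Since $b$ is nondecreasing, $\dot W$ is nonincreasing too. Therefore $W$ is concave on $[0,\infty)$, and
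\begin{equation}\label{eq:tangent}
W(w')\le W(w)+\dot W(w)(w'-w),\qquad w>0,\ w'\ge0.
\end{equation}
Concavity and $W(0)=0$ give $W(u-y)\ge W(u)(1-y/u)$ for $0\le y\le u$, and this is trivial for $y>u$. Using $W(u)/u\le W(w)/w$ for $u\ge w$, we obtain
\begin{equation}\label{eq:chord}
W(u-y)\ge W(u)-y\,b(w)\dot W(w),\qquad u\ge w>0,\ y\ge0.
\end{equation}

For a horizon $N$ and a rate $r$, we will follow the shortfall per remaining letter,
\begin{equation*}
w_t=\frac{Nr-S_t}{N-t}-\hH,\qquad t<N.
\end{equation*}
It starts at $w_0=r-\hH$ and satisfies
\begin{equation}\label{eq:rec}
w_{t+1}=w_t+\frac{w_t+\hH-Y_{t+1}}m,\qquad m=N-t-1.
\end{equation}

\medskip
\noindent\textbf{Step 2: The bound $\oeps(R)\le U_{\oLam}(R)$.}

If $\oLam$ is bounded, then $\oL=0$ by Lemma \ref{lem:prof}, and $\oeps(R)=0$ by Theorem \ref{thm:dich}. Otherwise fix $K$ and apply Step 1 to $\Lambda_K\ge\oLam$. Since $\Lambda_K$ is convex, $b$ is concave on $(0,\infty)$ and hence locally Lipschitz. So $W$ has the locally Lipschitz derivative $\dot W$ there.

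Choose $r\in(\hH,R)$ and $\delta\in(0,r-\hH)$ with $(1+\delta)r<R$. Use the horizon $N=n+\lceil\delta n\rceil$, but run the process only up to time $n$. Then $m\ge\delta n$ in \eqref{eq:rec}, and $w_t\le C$ for a constant $C$ depending only on $r$ and $\delta$. Fix any strategy. Let $\nu$ be the first $t\le n$ with $w_t<\delta$, and let $\nu=n$ if there is none.

Suppose that $t<\nu$, and write $w=w_t\in[\delta,C]$ and $Y=Y_{t+1}$. The constants in the following error terms do not depend on the strategy, the time or the history. If $Y\le K$, Taylor's formula gives, for large $n$,
\begin{equation*}
W(w_{t+1})\ge W(w)+\frac{\dot W(w)}m(w+\hH-Y)-O(n^{-2}).
\end{equation*}
If $Y>K$, apply \eqref{eq:chord} with $u=w+(w+\hH)/m$ and $y=Y/m$, and expand $W(u)$ around $w$. This gives
\begin{equation*}
W(w_{t+1})\ge W(w)+\frac{\dot W(w)}m\big(w+\hH-b(w)Y\big)-O(n^{-2}).
\end{equation*}
Taking the conditional expectation and using \eqref{eq:b},
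\begin{equation*}
E_\sigma[W(w_{t+1})|X^t]\ge W(w)+\frac{\dot W(w)}m\big(w+\hH-\Lambda_K(b(w))\big)-O(n^{-2})=W(w)-O(n^{-2}).
\end{equation*}
Summing over $t<\nu$ yields $E_\sigma[W(w_\nu)]\ge W(r-\hH)-O(1/n)$.

If $S_n>Nr$, then $w_n<0$, and so $w_\nu<\delta$. Hence $E_\sigma[W(w_\nu)]\le W(\delta)+P_\sigma(S_n\le Nr)$. As the strategy was arbitrary,
\begin{equation*}
G_n(Nr)\le U_{\Lambda_K}(r)+W(\delta)+O(1/n).
\end{equation*}
Since $Nr/n\to(1+\delta)r<R$, inequality \eqref{eq:red} gives $\oeps(R)\le U_{\Lambda_K}(r)+W(\delta)$. Letting $\delta\downarrow0$ and then $r\uparrow R$, we get $\oeps(R)\le U_{\Lambda_K}(R)$.

As $K\to\infty$, $b_{\Lambda_K}(w)$ increases to a limit $b_\infty(w)\le b_{\oLam}(w)$. For every $K$ we have $\Lambda_K(b_\infty(w))\ge\hH+w$. The same then holds for $\oLam$, so $b_\infty=b_{\oLam}$. By \eqref{eq:b} and dominated convergence, $U_{\Lambda_K}(R)\to U_{\oLam}(R)$.

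\medskip
\noindent\textbf{Step 3: The bound $\ueps(R)\ge U_{\uLam}(R)$.}

If $\uL=0$, then $\uLam\equiv\hH$ and $U_{\uLam}=0$. Otherwise $\uLam$ is unbounded, and we apply Step 1 to it. Fix $r>R$, $0<\delta<\min\{1,(r-R)/2\}$ and $\gamma>0$. There are $K$ and $s_0\ge K$ such that
\begin{equation}\label{eq:unif}
\Lambda_{K,s}(\beta)>\uLam(\beta)-\gamma\qquad\text{for all }s\ge s_0\text{ and }1\le\beta\le b(r/\delta^2).
\end{equation}
Indeed, the definition of $\uLam$ gives this with $\gamma/2$ on any finite set of values of $\beta$. Both sides are $\hH$-Lipschitz, so a fine enough finite set suffices.

Take $N=n$, with $n$ so large that $\delta n\ge s_0$ and $\delta^2n\ge1$. Put $Z_t=(n-t)w_t$ and $t_1=n-\lfloor\delta^2n\rfloor$. Let $\nu$ be the first $t\le t_1$ with $Z_t\le\delta n$, and let $\nu=t_1$ if there is none. For $t<\nu$ we have
\begin{equation*}
\delta\le w_t\le r/\delta^2,\qquad m=n-t-1\ge\lfloor\delta^2n\rfloor.
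\end{equation*}

We now define a strategy. At a time $t<\nu$, write $w=w_t$ and $s=Z_t+\hH>\delta n$. By \eqref{eq:unif} and \eqref{eq:b}, there is a $p\in\cP$ with
\begin{equation}\label{eq:bold}
E_p[\imath_p;\imath_p\le K]+b(w)\,s\,p(\imath_p>s)\ge\hH+w-\gamma.
\end{equation}
The strategy draws the next letter from this $p$. From time $\nu$ on, it uses a fixed $p^*\in\cP$ with $H(p^*)>\hH-\delta$.

Let $t<\nu$ and $Y=Y_{t+1}$, so that $w_{t+1}=(s-Y)/m$. If $Y\le s$, then \eqref{eq:tangent} applies. If $Y>s$, then $Y>K$ and $W(w_{t+1})=0$. In both cases
\begin{equation*}
W(w_{t+1})\le W(w)+\frac{\dot W(w)}m\big(w+\hH-YI_{\{Y\le K\}}\big)-W(w)I_{\{Y>s\}}.
\end{equation*}
Since $mw=s-\hH-w$, we have $W(w)=\frac{\dot W(w)}m\,b(w)(s-\hH-w)$. Together with \eqref{eq:bold}, this gives
\begin{equation*}
E_\sigma[W(w_{t+1})|X^t]\le W(w)+\frac{\dot W(w)}m\big(\gamma+b(w)(\hH+w)\,p(\imath_p>s)\big).
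\end{equation*}
Here $\dot W(w)\le1/\delta$ and $p(\imath_p>s)\le\hH/(\delta n)$, while $b(w)(\hH+w)$ is bounded independently of $n$. Summing over at most $n$ steps,
\begin{equation*}
E_\sigma[W(w_\nu)]\le W(r-\hH)+\gamma/\delta^3+o(1).
\end{equation*}
If $Z_\nu>\delta n$, then $\nu=t_1$ and $w_\nu\ge1/\delta$. Therefore
\begin{equation*}
P_\sigma(Z_\nu>\delta n)\le\frac{W(r-\hH)+\gamma/\delta^3}{W(1/\delta)}+o(1).
\end{equation*}

At least $\lfloor\delta^2n\rfloor$ letters remain after time $\nu$. By the weak law of large numbers for $p^*$, we have $S_n-S_\nu>(n-\nu)(\hH-\delta)$ with conditional probability $1-o(1)$, uniformly in the past. If also $Z_\nu\le\delta n$, then $S_\nu\ge nr-(n-\nu)\hH-\delta n$, and hence $S_n>n(r-2\delta)$. Since $r-2\delta>R$, inequality \eqref{eq:red} yields
\begin{equation*}
\ueps(R)\ge1-\frac{W(r-\hH)+\gamma/\delta^3}{W(1/\delta)}.
\end{equation*}
Let $\gamma\downarrow0$, then $\delta\downarrow0$, and then $r\downarrow R$.

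\medskip
\noindent\textbf{Step 4: The outer inequalities in \eqref{eq:chain}.}

For $0<\ell<R$,
\begin{equation*}
1-\exp\Big(-\int_R^\infty\frac{\ell\,dr}{r(r-\ell)}\Big)=\frac\ell R.
\end{equation*}
Since $b_{\oLam}(r-\hH)\ge r/\hH$, the case $\ell=\hH$ gives $U_{\oLam}(R)\le\hH/R$. If $\uL>0$, Lemma \ref{lem:prof} gives $b_{\uLam}(r-\hH)\le r/\uL$ and $r-\hH\le r-\uL$. The case $\ell=\uL$ then gives $U_{\uLam}(R)\ge\uL/R$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:min}}\label{appE}
Let $h_K=\inf_\theta E_{p_\theta}[\min(\imath_{p_\theta},K)]$, which increases to $H_*$.

Suppose that $R<H_*$. Choose $K$ and $\gamma>0$ with $h_K\ge R+2\gamma$. By Lemma \ref{lem:rep}, it suffices to consider strategies with values in $\{p_\theta\}$. Under such a strategy, $\min(Y_t,K)$ lies in $[0,K]$ and has conditional mean at least $h_K$. The Azuma--Hoeffding inequality gives $P_\sigma(S_n\le n(R+\gamma))\le e^{-n\gamma^2/(2K^2)}$. By \eqref{eq:spectrum},
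\begin{equation*}
1-\epsilon_n^{\min}(R)\le e^{-n\gamma^2/(2K^2)}+e^{-n\gamma}.
\end{equation*}

Suppose that $R>H_*$. Choose members $p_k$ of the family with $E_{p_k}[\min(\imath_{p_k},k)]\le H_*+1/k$, and let $\mu_k$ be the law of $\imath_{p_k}$ under $p_k$. For each $K$,
\begin{equation*}
\limsup_{k\to\infty}\int\min(y,K)\,\mu_k(dy)\le H_*.
\end{equation*}
Hence the $\mu_k$ are tight, and a subsequence converges weakly to a law $\mu$ with mean at most $H_*$. The set $\{x^n:p_k^n(x^n)>e^{-nR}\}$ has at most $e^{nR}$ elements, so $\epsilon_n^{\min}(R)\le\mu_k^{*n}([nR,\infty))$ for every $k$. Fix $n$ and let $k\to\infty$ along the subsequence. The portmanteau theorem gives $\epsilon_n^{\min}(R)\le\mu^{*n}([nR,\infty))$, which tends to zero by the weak law of large numbers.

Finally, $y\mapsto y\min(\log\frac1y,K)$ is Lipschitz on $[0,1]$. The functions $p\mapsto E_p[\min(\imath_p,K)]$ are therefore $\ell^1$-continuous, and they increase to $H(p)$. On a compact family their minima increase to the minimum of $H$. On a finite alphabet they converge uniformly. In both cases $H_*=\inf_\theta H(p_\theta)$. $\hfill\blacksquare$

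\section{Proofs of Theorems in Section \ref{sec5}}\label{appF}
The families in both theorems are sublevel sets of convex lower semicontinuous functions, so each equals its closed convex hull $\cP$. We will use the identity
\begin{equation}\label{eq:max}
\max_{y\ge0}\,y\Big(A\log\frac1y-B\Big)=Ae^{-1-B/A},\qquad A>0,\ B\in\mathbb{R}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:ball}:}

Let $d$ be the binary relative entropy and $u(Q)=\max\{u\in[0,1]:d(u\|Q)\le\rho\}$. An event of $q$-probability $Q$ has upper probability $u(Q)$. The upper bound is the data processing inequality, and it is attained by rescaling $q$ on the event and on its complement. Since $u(Q)$ is nondecreasing in $Q$, we have $\epsilon_1(s)=u(Q(\lfloor e^s\rfloor))$.

For small $Q$, the number $u=u(Q)$ satisfies
\begin{equation*}
\rho=u\log\frac1Q-h(u)+(1-u)\log\frac1{1-Q},
\end{equation*}
where $h$ is the binary entropy. Thus $u\log\frac1Q\le\rho+\log2$. As $Q\to0$, it follows first that $u\to0$ and then that $u\log\frac1Q\to\rho$. This proves the formulas for $\oL$ and $\uL$.

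If $\oL<\infty$, then $Q(M)\le M^{-\kappa}$ for some $\kappa>0$ and all large $M$. The $2M$-th largest mass of $q$ is at most $Q(M)/M$, so $\sum_xq(x)^\alpha<\infty$ for some $\alpha\in(0,1)$. With $\lambda=\alpha/(1-\alpha)$, identity \eqref{eq:max} gives
\begin{equation*}
p(x)\log\frac1{p(x)}\le\lambda p(x)\log\frac{p(x)}{q(x)}+(1+\lambda)q(x)^\alpha.
\end{equation*}
Summing over $x$ shows that $\hH<\infty$. The last assertion now follows from Theorem \ref{thm:dich}. $\hfill\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:power}:}

Let $\mathcal{F}$ be the set of finitely supported distributions. We have $\inf_{\mathcal{F}}\Psi=\Psi_0$. By the Gibbs variational formula,
\begin{equation}\label{eq:gibbs}
f(\lambda)=\sup_{p\in\mathcal{F}}\{H(p)+\lambda(\rho-\Psi(p))\},\qquad\lambda\ge0.
\end{equation}
So $f$ is convex and tends to infinity. The growth of $c$ makes it finite and smooth for $\lambda>1/\kappa$.

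\textit{Upper bound on $\oLam$.} Fix $\beta\ge1$ and $\lambda>\beta/\kappa$. Put $\mu=f(\lambda)-\lambda\rho-(1+\chi\lambda)$ and
\begin{equation*}
g_\alpha(x,y)=y\Big[(\alpha+\chi\lambda)\log\frac1y-\lambda c(x)-\mu\Big],\qquad\alpha\in\{1,\beta\}.
\end{equation*}
By \eqref{eq:max}, $\sum_x\max_yg_1(x,y)=1+\chi\lambda$. Also $\sum_x\max_yg_\beta(x,y)<\infty$, because $\lambda(\kappa+\chi)>\beta+\chi\lambda$. Dominated convergence then gives
\begin{equation*}
\eta_K:=\sum_x\sup_{0\le y<e^{-K}}g_\beta(x,y)\to0\qquad(K\to\infty).
\end{equation*}
The terms in all three sums are nonnegative. For $p\in\cP$, let $\alpha(x)=1$ if $p(x)\ge e^{-K}$ and $\alpha(x)=\beta$ otherwise. Then
\begin{equation*}
\alpha(x)p(x)\imath_p(x)=g_{\alpha(x)}(x,p(x))+\lambda p(x)[c(x)+\chi\log p(x)]+\mu p(x).
\end{equation*}
The sum over $x$ is at most $(1+\chi\lambda)+\eta_K+\lambda\rho+\mu=f(\lambda)+\eta_K$. Hence $\hH<\infty$ and $\oLam(\beta)\le f(\lambda)$. By convexity of $f$, including the endpoint does not lower the infimum over $\lambda$, so
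\begin{equation}\label{eq:upperLam}
\oLam(\beta)\le\inf_{\lambda\ge\beta/\kappa}f(\lambda).
\end{equation}

\textit{Lower bound on $\uLam$.} Take $p\in\mathcal{F}$ with $\Psi(p)<\rho$, and let $0<\ell<(\rho-\Psi(p))/\kappa$. For large $s$, put $N=\lceil e^s\rceil$ and
\begin{equation*}
p_s=\Big(1-\frac\ell s\Big)p+\frac\ell s\,\mathrm{Unif}\{N+1,\ldots,2N\}.
\end{equation*}
On the added block, $c(x)=(\kappa+\chi+o(1))s$, and $\imath_{p_s}(x)=\log(sN/\ell)$ is greater than $s$ and asymptotic to $s$. Thus $\Psi(p_s)\to\Psi(p)+\kappa\ell<\rho$. For large $s$ we therefore have $p_s\in\cP$ and $s\,p_s(\imath_{p_s}>s)\ge\ell$. In particular $\hH>0$.

If $K$ exceeds the largest value of $\imath_p$ on the support of $p$, then $E_{p_s}[\imath_{p_s};\imath_{p_s}\le K]\to H(p)$. Hence $\uLam(\beta)\ge H(p)+\beta\ell$, and so
\begin{equation}\label{eq:primal}
\uLam(\beta)\ge\sup\Big\{H(p)+\frac\beta\kappa(\rho-\Psi(p)):p\in\mathcal{F},\ \Psi(p)\le\rho\Big\}.
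\end{equation}
Points with $\Psi(p)=\rho$ are included by mixing them with a strictly feasible point.

The right side of \eqref{eq:primal} is a concave maximization over a convex set, with one convex constraint, a strictly feasible point and a finite value. Lagrange duality therefore holds with an attained multiplier \cite[Section 8.6]{Luenberger}. By \eqref{eq:gibbs}, the value is $\min_{\zeta\ge0}f(\beta/\kappa+\zeta)$. Together with \eqref{eq:upperLam} and $\uLam\le\oLam$, this proves tail-regularity, the formula for $\Lambda$, and equality in \eqref{eq:primal}.

Divide that equality by $\beta$ and let $\beta\to\infty$. Lemma \ref{lem:prof} gives $\uL=\oL=(\rho-\Psi_0)/\kappa$. Finally, $\Lambda(\beta)=f(\beta/\kappa)$ whenever $\Lambda(\beta)>\hH$, so $b_\Lambda(r-\hH)=\kappa\lambda_r$ for $r>\hH$. The substitution $w=f(\lambda)-\hH$ in \eqref{eq:U} and Theorem \ref{thm:curve} give \eqref{eq:explicit}. $\hfill\blacksquare$

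\end{document}
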